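\documentclass[onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{objection}{Objection}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newenvironment{response}[1][Response]{\noindent\textbf{#1.} }{\bigskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ket}[1]{\left\vert #1\right\rangle}
\DeclareMathOperator{\view}{view}
\DeclareMathOperator{\front}{front}
\DeclareMathOperator{\fat}{fat}

\begin{document}

\title{The Unlearnability of Quantum Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bell experiment with $k$ parties and $N$ settings per party can be run in $N^{k}$ ways. If the parties are classical and their outcomes have $c$ bits, then $O(kNc)$ samples suffice to predict most tests, however large the hidden variable may be. We show that for entangled parties, no such generalization is possible. For every fixed $k$, and with $c=\operatorname{polylog}N$, quantum mechanics allows the results at the $N^{k}$ settings to be completely unrelated, so that a learner needs $\Omega(N^{k})$ samples. The reason is that, for \textit{every} Boolean function $f$ of $k$ strings, $k$ entangled parties who hold one string each can output polynomials of degree $k-1$ whose values add up to $f$ with certainty. As applications, we get an exponential separation in simultaneous communication for a total function, and $k$-server private information retrieval with polylogarithmic classical communication that is secure against any $k-1$ of the entangled servers.
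\end{abstract}

\section{Introduction\label{INTRO}}

Imagine that a source sends one physical system to each of $k$ distant laboratories. Each laboratory has a detector, with a dial that can be turned to $N$ positions and a display that shows a short outcome. We can repeat the experiment as often as we like, but we are not told what the systems are or how the detectors work. Having tried some combinations of dial positions, can we predict what will happen at the others?

When the detectors are calibrated and the source emits $q$ qubits, Aaronson \cite{aar} showed that we can. Even though the state has $4^{q}$ parameters, $O(q)$ sample measurements are enough to predict most further measurements drawn from the same distribution. He took this as evidence that quantum states are reasonable scientific hypotheses: one that fits a modest amount of data is committed to the right answer about data not yet seen.

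That theorem begins from a known Hilbert space and known measurement operators. One would like the same virtue to belong to quantum mechanics itself. It does belong to classical physics. A hidden variable might be astronomically large, but all that matters about it is the outcome it assigns to each of the $kN$ dial positions. So the assumption of a classical explanation, with nothing else added, lets us extrapolate from roughly $kN$ experiments to all $N^{k}$. At the other extreme, if we assume only that the laboratories cannot signal to one another, then no extrapolation is possible. Quantum correlations lie strictly between these two extremes. Which one do they resemble?

For two laboratories with one-bit outcomes, it follows from Tsirelson's work \cite{tsirelson} that they resemble classical physics. In this paper we show that, as soon as the outcomes have polylogarithmic length, they go all the way to the other extreme, for every fixed number of laboratories. \textit{One can know the exact outcome distribution at every combination of settings but one, and still be unable to predict a test whose result at the remaining combination is certain.}

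Behind this negative statement is a positive one, about what entangled parties can do without talking. We will use it to get protocols in communication complexity and cryptography. The proof of the main theorem is elementary and self-contained. Its central step is a puzzle about how $k$ observers, none of whom can see the whole of a list, can nevertheless identify its first element.

We begin by stating the result. We then consider some objections, compare with earlier work, and describe the applications.

\subsection{Statement of Result\label{RESULT}}

A \textit{box} with $k$ parties, $N$ settings and $c$-bit outcomes is a conditional distribution $p(a_{1},\ldots,a_{k}\,|\,x_{1},\ldots,x_{k})$, where each $x_{j}$ takes $N$ values and each $a_{j}$ takes $K=2^{c}$ values. The box is \textit{local} if it is a mixture of deterministic boxes in which each $a_{j}$ is a function of $x_{j}$. It is \textit{quantum} if it is obtained from a finite-dimensional $k$-partite state by letting party $j$ perform a measurement that depends on $x_{j}$. We put no bound on the dimension.

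A \textit{test} $E$ consists of a setting $x=(x_{1},\ldots,x_{k})$ together with a set of accepted outcomes, and $p(E)$ denotes its acceptance probability. We adopt the learning model of \cite{aar}. The learner sees $m$ tests drawn from a distribution $\mathcal{D}$, with their acceptance probabilities. With probability $1-\delta$, it should then be able to estimate $p(E)$ to within $\gamma$, for all but an $\varepsilon$ fraction of tests drawn from $\mathcal{D}$. A local box is a diagonal state on $kNc$ qubits, on which every test is a known measurement. So by \cite[Theorem 1.1]{aar}, local boxes can be learned from
\[
m=O(kNc)
\]
samples, for any constant $\gamma,\varepsilon,\delta>0$.

Here are the boxes that cannot be learned. Let $N=2^{n}$, and identify the set of settings with $\X=(\F_{2}^{n})^{k}$. Call a function $P:\X\rightarrow\F_{2}$ \textit{multi-affine} if it is affine in each of the $k$ blocks whenever the other blocks are fixed. Let $\mathcal{P}_{j}$ be the space of multi-affine functions that do not depend on block $j$. An element of $\mathcal{P}_{j}$ is a polynomial of degree at most $k-1$, described by
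\[
c=(n+1)^{k-1}
\]
bits. The outcome of party $j$ will be such a polynomial. Given any function $f:\X\rightarrow\F_{2}$, define
\[
p_{f}(P_{1},\ldots,P_{k}\,|\,x):=
\begin{cases}
2^{1-kc} & \text{if }P_{1}(x)+\cdots+P_{k}(x)=f(x),\\
0 & \text{otherwise.}
\end{cases}
\]
In words, the parties output random polynomials, subject only to the condition that their values at the actual setting add up to $f(x)$.

\begin{theorem}
\label{main}For all $k\geq2$, all $n\geq0$, and every function $f:(\F_{2}^{n})^{k}\rightarrow\F_{2}$, the box $p_{f}$ is quantum.

Moreover, one can use a shared state and measurements that do not depend on $f$, with each party first applying a diagonal unitary that depends only on $f$. For fixed $k$, the state has $O((n+1)N^{k})$ qubits.
\end{theorem}

Let $E_{x}$ be the test that uses setting $x$ and accepts when $\sum_{j}P_{j}(x)=1$. Then $p_{f}(E_{x})=f(x)$, while the outcome distribution at any other setting is independent of $f(x)$. This gives the following.

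\begin{corollary}
\label{nolearn}Let $c=(n+1)^{k-1}$ and $\gamma<\frac{1}{2}$, and let $\mathcal{D}$ be uniform over the tests $E_{x}$. Then learning quantum boxes under $\mathcal{D}$ requires
\[
m\geq(1-2\varepsilon-2\delta)N^{k}
\]
samples. This is so even if the learner chooses its $m$ settings adaptively, and is told the entire outcome distribution at each of them.
\end{corollary}

Thus, for fixed $k$, the classical sample complexity is $O(N\log^{k-1}N)$ and the quantum one is $\Omega(N^{k})$. By letting $k$ grow we get a superpolynomial gap. Write $s=kNc$ for the classical bound, and take $k=\lfloor n/\log_{2}(n+1)\rfloor+1$. Then $N\leq s\leq N^{3}$, so quantum boxes need $s^{\Omega(\log s/\log\log s)}$ samples.

\subsection{Objections and Variations\label{OBJECTIONS}}

Several features of Theorem \ref{main} might make a reader suspicious. We go through them here, and state two further theorems as we do.

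\begin{objection}
Doesn't this contradict the learnability of quantum states?
\end{objection}

\begin{response}
No, and the two results fit together tightly. Since our measurements do not depend on $f$, Aaronson's theorem forces our states to have $\Omega(N^{k})$ qubits, and for fixed $k$ we exceed that by only a logarithmic factor. What one might have expected is that most of those qubits would be useless, because they are read through just $kN$ local measurements with short outcomes. A classical memory read in this way is worth $kNc$ bits, whatever its size. A quantum memory turns out to be worth at least $N^{k}$.
\end{response}

\begin{objection}
With unbounded dimension there are infinitely many parameters. Isn't it obvious that learning fails?
\end{objection}

\begin{response}
It isn't, because when there are few outcomes, learning succeeds in every dimension. To make this precise, say that tests $E_{1},\ldots,E_{m}$ are $\gamma$\textit{-shattered} by a class of boxes if there are thresholds $\alpha_{1},\ldots,\alpha_{m}$ with the following property. For every $B\subseteq\{1,\ldots,m\}$, some box in the class has $p(E_{i})\geq\alpha_{i}+\gamma$ for $i\in B$, and $p(E_{i})\leq\alpha_{i}-\gamma$ for $i\notin B$. The largest such $m$ is the \textit{fat-shattering dimension}, which governs the sample complexity of learning \cite{bl}. Let $\fat_{k,N,K}(\gamma)$ be its value for quantum boxes with $k$ parties, $N$ settings and $K$ outcomes.

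\begin{theorem}
\label{upper}For all $k\geq2$ and $\gamma\leq\frac{1}{2}$,
\[
\fat_{k,N,K}(\gamma)=O\left(\frac{(NK)^{\lceil k/2\rceil}}{\gamma^{2}}\right).
\]
For two parties the dependence on $N$ and $K$ is tight: $\fat_{2,N,K}(\gamma)\geq NK/8$ whenever $2\leq K\leq2N$.
\end{theorem}

So for two parties and constant accuracy the answer is $\Theta(NK)$, as against $O(N\log K)$ for local boxes.
\end{response}

\begin{objection}
Outcomes of $(n+1)^{k-1}$ bits are rather long.
\end{objection}

\begin{response}
They should be compared with the $\Omega(N^{k-1}/k)$ bits that classical parties would need in order to shatter $N^{k}$ tests. Also, some growth with $n$ is unavoidable. Theorem \ref{upper} implies that shattering $N^{k}$ tests takes $c\geq n/2-O(1)$ for every $k$, and that for $k=2$ our value $c=n+1$ is optimal up to an additive constant. For $k\geq3$ we do not know the right power of $n$.
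\end{response}

\begin{objection}
Real sources do not emit $N^{k}$ qubits. Would an assumption about the source restore learnability?
\end{objection}

\begin{response}
Not at the classical rate, as long as the detectors remain uncalibrated. The next theorem is a separate and simpler observation, obtained by transplanting the algebra of Dvir and Gopi's private information retrieval scheme \cite{dg}.

\begin{theorem}
\label{small}For all large $k$ there is a fixed $k$-partite state of $k^{2}$ qubits with the following property. The boxes obtained by measuring it, with three settings and $k$-bit outcomes, $\frac{3}{8}$-shatter a set of $k^{\Omega(\log k/\log\log k)}$ tests.
\end{theorem}

Local boxes of the same shape are learnable from $O(k^{2})$ samples. Unlike Theorem \ref{main}, this result shatters only a tiny fraction of the available settings, and says nothing about a fixed number of parties.
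\end{response}

\begin{objection}
Boxes whose outputs add up to an arbitrary function make communication complexity trivial \cite{vandam}. Surely entanglement cannot do that.
\end{objection}

\begin{response}
It cannot. In those boxes, party $j$ learns her own share of $f(x)$. In ours, her share is $P_{j}(x)$, which she cannot evaluate without the other parties' settings. The value $f(x)$ appears only to someone who collects the settings as well as the outcomes. An experimenter analyzing the data is such a person, and the surprise is that he needs no knowledge of $f$.
\end{response}

\subsection{Related Work\label{RELATED}}

Our question comes from learning theory, our objects from the study of nonlocality, and our applications from cryptography. We take these subjects one at a time.\bigskip

\textbf{Learning Quantum Systems}

Aaronson \cite{aar} bounded the fat-shattering dimension of $q$-qubit states using the random access code bound of Ambainis et al.\ \cite{antv}. Ver Steeg and Wehner \cite{vw} showed that the analogous theorem fails in some theories that are more permissive than quantum mechanics. Cheng, Hsieh, and Yeh \cite{chy} studied the learning of an unknown measurement of known dimension.

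The closest work to ours is that of Srikumar, Karanjai, and Bartlett \cite{skb}, who recently proposed learning quantum behaviors device-independently. They bound the sample complexity from above by the Lov\'{a}sz number of an exclusivity graph, and by its independence number in the noncontextual case. Our concern is with lower bounds. We are not aware of an earlier one showing that quantum boxes need asymptotically more than the classical $O(kNc)$ samples.\bigskip

\textbf{Nonlocal Games}

Large Bell violations, such as those of P\'{e}rez-Garc\'{\i}a et al.\ \cite{pwpvj} and Bri\"{e}t and Vidick \cite{bv}, exhibit quantum boxes that are far from local ones in a suitable norm. Learning asks instead how many quantum boxes are far from \textit{each other}. For no-signaling boxes the answer is known to be as large as possible, since one-bit outputs can already add up to any function \cite{bp,vandam}.

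For $k=n=2$, our condition on the outputs is a $4\times4$ version of the Mermin--Peres magic square \cite{mermin}, and for $k=2$ it is a linear system game \cite{cls}. Describing perfect multiparty strategies by tuples of involutions that fix a common state is standard; see Bene Watts and Helton \cite{wh}. We borrow two other ingredients. One is the algebra of move-to-front operators, familiar from the analysis of the Tsetlin library \cite{brown}. The other is the synthesis of a Boolean function from one small phase for each parity, as in the work of Hoban et al.\ \cite{hclb}. There each parity is handed to a separate party as its input. Here no party knows the parities, and Lemma \ref{tournament} is what makes up for that.\bigskip

\textbf{Private Computation}

Private simultaneous messages were introduced by Feige, Kilian, and Naor \cite{fkn}, and quantum versions are studied in \cite{gmpy,kn}. This area has moved quickly. Bogner \cite{bogner} showed that linear entanglement suffices for the related task of $f$-routing, and a recent preprint \cite{qpsm} gives classical private simultaneous messages of size $2^{O(\log^{2}(kn))}$ for every function. In these models the receiver may use the function in decoding. Our receiver does not know it, and we will see that without entanglement this makes short messages impossible.

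Private information retrieval is due to Chor et al.\ \cite{cgks}. Quantum schemes include those of Kerenidis and de Wolf \cite{kdw}, who obtain polynomial savings from quantum queries, and of Song and Hayashi \cite{sh}, who use entangled servers to optimize the download rate for long files.

\subsection{Implications\label{IMP}}

Corollary \ref{nolearn} locates the source of predictive power in a quantum experiment. It lies in what we know about the apparatus. The bare statement that the data have a quantum explanation can be compatible with every possible continuation of them, in a situation where the statement that they have a classical explanation would determine almost everything. In practical terms, there is no general device-independent counterpart to pretty-good tomography.

We also get two applications. The first is to a communication task that we call \textit{table lookup}. There are $k$ players, who all know a table $f:\X\rightarrow\F_{2}$, and player $j$ also knows $x_{j}$. A referee knows $x$ but not $f$. Each player sends the referee one message, and the referee must announce $f(x)$. The obvious solution is for one player to send the $N^{k-1}$ entries consistent with her input.

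\begin{theorem}
\label{comm}If the players share entanglement, then table lookup can be solved without error using $k(n+1)^{k-1}$ classical bits. If they do not, then it requires $\Omega(2^{n(k-1)})$ communication, even with quantum messages, public coins, and error probability $\frac{1}{3}$.
\end{theorem}

For each fixed $k$ this is an exponential separation, for a problem with no promise on the inputs.

The second application is to cryptography. It rests on the fact that the outcomes of $p_{f}$ reveal nothing about $f$ except one value.

\begin{theorem}
\label{crypto}Let $k\geq2$ and $c=(n+1)^{k-1}$. Each of the following can be done without error, using $k(n+c)$ bits of classical communication.

\begin{enumerate}
\item[(i)] A classical user retrieves one bit of a $2^{n}$-bit database from $k$ entangled servers, in one round, so that no coalition of $k-1$ servers learns anything about which bit was wanted.

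\item[(ii)] Given any $f:\X\rightarrow\F_{2}$, each of $k$ entangled parties with inputs $x_{1},\ldots,x_{k}$ sends one message to a referee. The referee, who knows neither $f$ nor $x$, learns $f(x)$ and nothing else about either.
\end{enumerate}
\end{theorem}

\section{The Construction of Unlearnable Boxes\label{CONSTRUCTION}}

This section proves Theorem \ref{main}. Our plan is to give party $j$ a reflection $\widehat{T}_{j}(x)$ for every \textit{global} setting $x$, and to find a state with
\[
\widehat{T}_{1}(x)\otimes\cdots\otimes\widehat{T}_{k}(x)\ket{\Psi_{f}}=(-1)^{f(x)}\ket{\Psi_{f}}.
\]
Party $j$ knows only $x_{j}$, so she will measure all the reflections consistent with it at once. These must therefore commute, and their joint eigenvalues must have a short description.

We first build a gadget in which every party's input is one bit, and which contributes a very small phase. We then use one copy of the gadget for each linear function of $x$. The phases of the copies add up as integers, and can form any function. The measurement outcomes add up modulo $2$, and so keep their low degree. The lemmas are proved in Appendix \ref{PROOFS}.

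\subsection{Finding the Front of a List\label{LIST}}

Let $U=\{0,1\}^{k}$. A \textit{list} is an ordering $\sigma$ of all the elements of $U$, and $\front(\sigma)$ is its first element. For $u\in U$, let $u\sigma$ be the list obtained from $\sigma$ by moving $u$ to the front.

\begin{definition}
The \textit{view} of party $j$, written $\view_{j}(\sigma)$, is the set of pairs $(u,v)$ such that $u_{j}\neq v_{j}$ and $u$ precedes $v$ in $\sigma$.
\end{definition}

So party $j$ can compare two elements when they differ in her own coordinate. The operations of moving $u$ to the front and moving $v$ to the front do not commute. But if $u_{j}=v_{j}$, then party $j$ cannot tell in which order they were done.

\begin{lemma}
\label{views}For each $j$ and $u$ there is a map $\mu_{j,u}$ on the views of party $j$ such that $\view_{j}(u\sigma)=\mu_{j,u}(\view_{j}(\sigma))$ for all $\sigma$. These maps are idempotent, and $\mu_{j,u}$ commutes with $\mu_{j,v}$ whenever $u_{j}=v_{j}$.
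\end{lemma}

The $k$ views together determine the list. We need a stronger fact: that any function of the front element can be obtained by simply \textit{adding} one number from each party.

\begin{lemma}
[Tournament Lemma]\label{tournament}For every $g:U\rightarrow\Z$ there are integer-valued functions $\lambda_{1},\ldots,\lambda_{k}$ such that, for all lists $\sigma$,
\[
g(\front(\sigma))=\sum_{j=1}^{k}\lambda_{j}(\view_{j}(\sigma)).
\]
\end{lemma}

The case $k=2$ explains the name. Both parties can see which of $00$ and $11$ comes first, and which of $01$ and $10$ comes first. The two winners differ in exactly one coordinate. The party who owns that coordinate watches the final and announces the value of $g$, while the other announces $0$. For larger $k$, everyone watches the match between $0^{k}$ and $1^{k}$. Once the loser is eliminated, $g$ agrees on the remaining candidates with a polynomial of degree $k-1$, and we can recurse on its monomials.

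\subsection{From Lists to Reflections\label{REFLECT}}

Set $M:=4N^{k}$. Let $Z$ be the free $\Z_{M}$-module with one basis vector $[\sigma]$ for each list. Let $Z_{j}$ be the free $\Z_{M}$-module with one basis vector $[\nu]$ for each view $\nu$ of party $j$. Define linear maps by
\[
\pi_{j}[\sigma]:=[\view_{j}(\sigma)],\qquad T_{u}[\sigma]:=[\sigma]-2[u\sigma],\qquad T_{j,u}[\nu]:=[\nu]-2[\mu_{j,u}(\nu)].
\]
Also define linear functionals $\tau,\varphi:Z\rightarrow\Z_{M}$ by
\[
\tau[\sigma]:=1,\qquad\varphi[\sigma]:=(-1)^{|\front(\sigma)|},
\]
where $|u|$ is the Hamming weight of $u$.

\begin{lemma}
\label{reflect}For all $j$, all $u,v\in U$, and all $z\in Z$:

\begin{enumerate}
\item[(i)] $T_{u}$ and $T_{j,u}$ square to the identity, and $\pi_{j}T_{u}=T_{j,u}\pi_{j}$.

\item[(ii)] $T_{j,u}$ and $T_{j,v}$ commute if $u_{j}=v_{j}$.

\item[(iii)] $\tau(T_{u}z)=-\tau(z)$ and $\varphi(T_{u}z)=\varphi(z)-2(-1)^{|u|}\tau(z)$.

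\item[(iv)] There are linear functionals $\varphi_{j}:Z_{j}\rightarrow\Z_{M}$ with $\varphi=\sum_{j}\varphi_{j}\circ\pi_{j}$.
\end{enumerate}
\end{lemma}

Part (iii) says that $T_{u}$ shifts $\varphi$ by an amount that depends on the parity of \textit{all} the bits of $u$. Part (iv), which is the Tournament Lemma, will let the parties turn $\varphi$ into a phase by acting locally.

\subsection{From Reflections to Boxes\label{BOXES}}

We now take one copy of the gadget for every $t\in\X$. At setting $x$, copy $t$ is given the input
\[
u(t,x):=(t_{1}\cdot x_{1},\ldots,t_{k}\cdot x_{k})\in U,
\]
where the inner products are modulo $2$. Notice that party $j$ knows the $j^{th}$ bit of $u(t,x)$, and that $(-1)^{|u(t,x)|}=(-1)^{t\cdot x}$.

For $z=(z_{t})_{t\in\X}\in Z^{\X}$, let $T(x)z$ be the result of applying $T_{u(t,x)}$ to $z_{t}$ for every $t$. Define $T_{j}(x)$ on $Z_{j}^{\X}$ in the same way, and let $\pi_{j}$ act on each copy. The Hilbert space of party $j$ has an orthonormal basis $\{\ket{w}:w\in Z_{j}^{\X}\}$, and her reflections are
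\[
\widehat{T}_{j}(x)\ket{w}:=\ket{T_{j}(x)w}.
\]
By Lemma \ref{reflect}(i) these are permutation matrices that square to the identity, so they are Hermitian. The next lemma supplies her measurements.

\begin{lemma}
\label{measure}For each $j$ and each $a\in\F_{2}^{n}$, there is a projective measurement $\{\Pi_{j,a,P}\}_{P\in\mathcal{P}_{j}}$ such that
\[
\widehat{T}_{j}(x)=\sum_{P\in\mathcal{P}_{j}}(-1)^{P(x)}\Pi_{j,a,P}
\]
for all $x\in\X$ with $x_{j}=a$.
\end{lemma}

Next we describe the state. Let $\mathcal{Z}$ be the set of $z\in Z^{\X}$ such that either $\tau(z_{t})=1$ for all $t$, or else $\tau(z_{t})=-1$ for all $t$. Let
\[
\Omega:=\{(\pi_{1}z,\ldots,\pi_{k}z):z\in\mathcal{Z}\}.
\]
By Lemma \ref{reflect}(iii), each $T(x)$ maps $\mathcal{Z}$ to itself. So by Lemma \ref{reflect}(i), the map $(T_{1}(x),\ldots,T_{k}(x))$ permutes $\Omega$. The parties share the uniform superposition over $\Omega$.

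So far nothing has depended on $f$. Regard $f$ as taking the integer values $0$ and $1$, and put $\widehat{f}(t):=\sum_{y\in\X}f(y)(-1)^{t\cdot y}$. These are integers, and Fourier inversion gives
\begin{equation}
\sum_{t\in\X}\widehat{f}(t)(-1)^{t\cdot x}=N^{k}f(x).\label{fourier}
\end{equation}
Party $j$ multiplies her basis state $\ket{w}$ by $e^{2\pi i\theta_{j}(w)/M}$, where
\[
\theta_{j}(w):=\sum_{t\in\X}\widehat{f}(t)\varphi_{j}(w_{t})\in\Z_{M}.
\]
The shared state becomes
\[
\ket{\Psi_{f}}=\frac{1}{\sqrt{|\Omega|}}\sum_{(w^{1},\ldots,w^{k})\in\Omega}e^{2\pi i\left(\theta_{1}(w^{1})+\cdots+\theta_{k}(w^{k})\right)/M}\ket{w^{1}}\cdots\ket{w^{k}}.
\]

Let us see how the phase changes under the reflections. Take $z\in\mathcal{Z}$, and let $\eta\in\{1,-1\}$ be the common value of the $\tau(z_{t})$'s. By Lemma \ref{reflect} and equation (\ref{fourier}), we have modulo $M$ that
\begin{align*}
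\sum_{j}\theta_{j}(T_{j}(x)\pi_{j}z) &  =\sum_{t}\widehat{f}(t)\,\varphi(T_{u(t,x)}z_{t})\\
&  =\sum_{t}\widehat{f}(t)\,\varphi(z_{t})-2\eta\sum_{t}\widehat{f}(t)(-1)^{t\cdot x}\\
&  =\sum_{j}\theta_{j}(\pi_{j}z)-2\eta N^{k}f(x)\\
&  =\sum_{j}\theta_{j}(\pi_{j}z)+\frac{M}{2}f(x).
\end{align*}
Since the reflections permute $\Omega$, it follows that
\begin{equation}
\widehat{T}_{1}(x)\otimes\cdots\otimes\widehat{T}_{k}(x)\ket{\Psi_{f}}=(-1)^{f(x)}\ket{\Psi_{f}}\qquad\text{for all }x\in\X.\label{eigen}
\end{equation}

Now let each party $j$ perform the measurement $\{\Pi_{j,x_{j},P}\}_{P}$, with outcome $P_{j}$. By Lemma \ref{measure} and equation (\ref{eigen}), the expectation of $(-1)^{P_{1}(x)+\cdots+P_{k}(x)}$ is $(-1)^{f(x)}$. Hence $\sum_{j}P_{j}(x)=f(x)$ with probability $1$.

It remains to make the outcomes uniformly distributed subject to this equation. For that we use shared randomness, which the parties can get by measuring a further entangled state.

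\begin{lemma}
\label{mask}Let $R_{1},\ldots,R_{k}$ be multi-affine functions on $\X$, uniformly random subject to $\sum_{j}R_{j}=0$. Given $x\in\X$, let $Q_{j}\in\mathcal{P}_{j}$ be obtained from $R_{j}$ by fixing block $j$ to $x_{j}$. Then $(Q_{1},\ldots,Q_{k})$ is uniform over the tuples in $\mathcal{P}_{1}\times\cdots\times\mathcal{P}_{k}$ that satisfy $\sum_{j}Q_{j}(x)=0$.
\end{lemma}

If party $j$ reports $P_{j}+Q_{j}$, the resulting box is exactly $p_{f}$. Finally, there are at most $(2^{k})!$ views, so each party's main register has at most $(2^{k})!\,N^{k}(nk+2)$ qubits. The shared random string has at most $k(n+1)^{k}\leq kN^{k}$ bits. Theorem \ref{main} follows.

\section{Application to Quantum Communication\label{COMM}}

Recall that in table lookup, player $j$ holds $(f,x_{j})$ and the referee holds $x$. Any shared entanglement has to be distributed before the inputs are known, which is why we insisted that the initial state in Theorem \ref{main} be independent of $f$. With that in hand the protocol is immediate. The players implement $p_{f}$ and send their polynomials, and the referee evaluates them at $x$ and adds.

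For the lower bound we use the argument that is standard for the index function in the simultaneous messages model (see Babai et al.\ \cite{bgkl}). Unentangled players could prepare their messages for all $N$ values of their inputs at once. The resulting collection would allow any entry of $f$ to be recovered, so it cannot be much smaller than $f$. For quantum messages, that last step is the following theorem.

\begin{theorem}
[Ambainis et al.\ \cite{antv}]\label{rac}Suppose that $m$-bit strings are encoded in $q$-qubit mixed states, so that each bit of each string can be recovered with error probability at most $p\leq\frac{1}{2}$ by a measurement that depends only on the bit's position. Then $q\geq(1-H(p))m$, where $H$ is the binary entropy.
\end{theorem}

The details are in Appendix \ref{PROOFS}. It is instructive to see where the argument fails for entangled players. A player's measurements for different inputs do not commute, so her $N$ possible messages never exist at the same time. Theorem \ref{comm} shows that this is enough to remove essentially the whole of the lower bound.

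\section{Open Problems\label{OPEN}}

Our main unresolved question is how bad things can get when the number of parties grows. In terms of the classical bound $s=kNc$, our results give $s^{\Omega(\log s/\log\log s)}$, which is superpolynomial but far from exponential. Can quantum boxes shatter $2^{s^{\Omega(1)}}$ tests? It would suffice to reduce the outcome length in Theorem \ref{main} to a polynomial in both $n$ and $k$, allowing some other decoding rule. A more modest goal is outcomes of $O(n)$ bits for every fixed $k$.

At the opposite end are one-bit outcomes. For two parties the fat-shattering dimension is then $\Theta(N)$ at constant accuracy, but for three or more parties Theorem \ref{upper} leaves a polynomial gap. Is the dimension always linear in $N$?

Finally, how much entanglement does $p_{f}$ need when the measurements are allowed to depend on $f$? The lower bound from \cite{aar} no longer applies. Theorem \ref{small} shows that in this setting a small state can support superpolynomially many shattered tests, so we would not rule out $\operatorname{poly}(n)$ qubits for fixed $k$.

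\begin{thebibliography}{99}

\bibitem{aar}S. Aaronson. The learnability of quantum states. \textit{Proc. Roy. Soc. A}, 463:3089--3114, 2007. quant-ph/0608142.

\bibitem{antv}A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. \textit{J. ACM}, 49(4):496--511, 2002.

\bibitem{bgkl}L. Babai, A. G\'{a}l, P. Kimmel, and S. Lokam. Communication complexity of simultaneous messages. \textit{SIAM J. Comput.}, 33(1):137--166, 2003.

\bibitem{bp}J. Barrett and S. Pironio. Popescu--Rohrlich correlations as a unit of nonlocality. \textit{Phys. Rev. Lett.}, 95:140401, 2005.

\bibitem{bl}P. Bartlett and P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. \textit{J. Comput. Syst. Sci.}, 56(2):174--190, 1998.

\bibitem{wh}A. Bene Watts and J. W. Helton. 3XOR games with perfect commuting operator strategies have perfect tensor product strategies and can be decided in polynomial time. \textit{Commun. Math. Phys.}, 400, 2023.

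\bibitem{bogner}K. Bogner. Linear entanglement suffices for $f$-routing. arXiv:2611.30947, 2026.

\bibitem{bv}J. Bri\"{e}t and T. Vidick. Explicit lower and upper bounds on the entangled value of multiplayer XOR games. \textit{Commun. Math. Phys.}, 321:181--207, 2013.

\bibitem{brown}K. S. Brown. Semigroups, rings, and Markov chains. \textit{J. Theoret. Probab.}, 13:871--938, 2000.

\bibitem{chy}H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. \textit{Quantum Inf. Comput.}, 16:615--656, 2016.

\bibitem{cgks}B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. \textit{J. ACM}, 45(6):965--981, 1998.

\bibitem{cls}R. Cleve, L. Liu, and W. Slofstra. Perfect commuting-operator strategies for linear system games. \textit{J. Math. Phys.}, 58:012202, 2017.

\bibitem{vandam}W. van Dam. Implausible consequences of superstrong nonlocality. \textit{Natural Computing}, 12:9--12, 2013.

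\bibitem{dg}Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. \textit{J. ACM}, 63(4), 2016. arXiv:1407.6692.

\bibitem{fkn}U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In \textit{Proc. STOC}, pages 554--563, 1994.

\bibitem{gmpy}U. Girish, A. May, N. Parham, and H. Yuen. New bounds on private simultaneous quantum message passing. arXiv:2606.12557, 2026.

\bibitem{gj}P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \textit{Machine Learning}, 18:131--148, 1995.

\bibitem{grolmusz}V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \textit{Combinatorica}, 20(1):71--86, 2000.

\bibitem{hclb}M. Hoban, E. Campbell, K. Loukopoulos, and D. Browne. Non-adaptive measurement-based quantum computation and multi-party Bell inequalities. \textit{New J. Phys.}, 13:023014, 2011.

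\bibitem{kn}A. Kawachi and H. Nishimura. Communication complexity of private simultaneous quantum messages protocols. In \textit{Proc. ITC}, 2021. arXiv:2105.07120.

\bibitem{kdw}I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \textit{J. Comput. Syst. Sci.}, 69(3):395--420, 2004.

\bibitem{mermin}N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. \textit{Phys. Rev. Lett.}, 65:3373--3376, 1990.

\bibitem{newman}I. Newman. Private vs.\ common random bits in communication complexity. \textit{Inform. Process. Lett.}, 39:67--71, 1991.

\bibitem{pwpvj}D. P\'{e}rez-Garc\'{\i}a, M. Wolf, C. Palazuelos, I. Villanueva, and M. Junge. Unbounded violation of tripartite Bell inequalities. \textit{Commun. Math. Phys.}, 279:455--486, 2008.

\bibitem{qpsm}Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

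\bibitem{sh}S. Song and M. Hayashi. Capacity of quantum private information retrieval with multiple servers. arXiv:1903.10209, 2019.

\bibitem{skb}M. Srikumar, A. Karanjai, and S. D. Bartlett. Device-independent PAC learning of quantum states. arXiv:2612.28052, 2026.

\bibitem{tsirelson}B. S. Tsirelson. Quantum analogues of the Bell inequalities: the case of two spatially separated domains. \textit{J. Soviet Math.}, 36:557--570, 1987.

\bibitem{vw}G. Ver Steeg and S. Wehner. Relaxed uncertainty relations and information processing. \textit{Quantum Inf. Comput.}, 9:801--832, 2009. arXiv:0811.3771.

\bibitem{warren}H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \textit{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\end{thebibliography}

\section{Appendix: Optimality of Theorem \ref{main}\label{OPT}}

The upper bound in Theorem \ref{upper} comes from compressing a box. Following Tsirelson, we represent a two-party box by $2NK$ vectors. We then project these vectors onto $O(1/\gamma^{2})$ random directions. The important point is that the variance of the resulting estimate does not grow with $K$, because the vectors belonging to one measurement are orthogonal. After projection, each test is a quadratic polynomial in $O(NK/\gamma^{2})$ real variables, and we can apply the following.

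\begin{theorem}
[Warren \cite{warren}; see \cite{gj} for this form]\label{warrenthm}Given $m\geq L$ real polynomials of degree at most $d$ in $L$ variables, their signs take at most $(8edm/L)^{L}$ distinct values in $\{-1,0,1\}^{m}$.
\end{theorem}

To deduce the bounds on outcome length quoted in Section \ref{OBJECTIONS}, suppose that $2^{nk}$ tests are shattered with constant margin. Then Theorem \ref{upper} gives $nk\leq(n+c)\lceil k/2\rceil+O(1)$, or in other words
\[
c\geq\frac{\lfloor k/2\rfloor}{\lceil k/2\rceil}\,n-O(1).
\]

\section{Appendix: Boxes with Few Qubits\label{FEW}}

Theorem \ref{small} uses \textit{matching vectors} modulo $6$.

\begin{theorem}
[Grolmusz \cite{grolmusz}; see \cite{dg} for this form]\label{mv}For all large $h$ there exist vectors $u_{1},\ldots,u_{m}$ and $v_{1},\ldots,v_{m}$ in $\Z_{6}^{h}$, with $m=h^{\Omega(\log h/\log\log h)}$, such that $u_{i}\cdot v_{i}=0$ for all $i$, and $u_{\ell}\cdot v_{i}\in\{1,3,4\}$ for all $\ell\neq i$.
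\end{theorem}

Dvir and Gopi \cite{dg} isolate one entry of a database by combining two filters: a linear one modulo $3$, and a comparison of two evaluations that differ by a shift modulo $2$. In our setting the dial positions implement the first filter. The second is implemented by interference between two branches of a shared state, much as Kerenidis and de Wolf \cite{kdw} replace two classical queries by one quantum query.

\section{Appendix: Proofs\label{PROOFS}}

\begin{proof}
[Proof of Lemma \ref{views}]A view of party $j$ assigns an orientation to each unordered pair $\{v,v'\}$ with $v_{j}\neq v'_{j}$. Moving $u$ to the front orients all such pairs containing $u$ so that $u$ comes first, and leaves the other pairs alone. This describes a map $\mu_{j,u}$ on views, which is clearly idempotent. If $u\neq v$ and $u_{j}=v_{j}$, then $\{u,v\}$ is not one of the pairs in question. So $\mu_{j,u}$ and $\mu_{j,v}$ overwrite disjoint sets of orientations, and they commute.
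\end{proof}

\begin{proof}
[Proof of Lemma \ref{tournament}]For a nonempty set $S\subseteq\{1,\ldots,k\}$, call $g$ \textit{$S$-additive} if there are integer-valued functions $\lambda_{j}$, for $j\in S$, such that
\[
g(\front(\sigma))=\sum_{j\in S}\lambda_{j}(\view_{j}(\sigma))
\]
for all $\sigma$. Constants are $S$-additive, integer combinations of $S$-additive functions are $S$-additive, and an $S'$-additive function is $S$-additive whenever $S'\subseteq S$. We show by induction on $|S|$ that every integer-valued $g$ depending only on the coordinates in $S$ is $S$-additive.

Write $g$ as a multilinear polynomial in $(u_{i})_{i\in S}$. Its coefficients are integers. Let $b$ be the coefficient of $\prod_{i\in S}u_{i}$, and set
\[
g_{0}(u):=g(u)-b\prod_{i\in S}u_{i},\qquad g_{1}(u):=g(u)-b\prod_{i\in S}(u_{i}-1).
\]
In both polynomials the top monomial cancels. So each is a constant plus an integer combination of monomials supported on nonempty proper subsets of $S$. (When $|S|=1$, each is just a constant.) By the induction hypothesis, $g_{0}$ and $g_{1}$ are $S$-additive. Let $\lambda_{j}^{0}$ and $\lambda_{j}^{1}$ be the corresponding functions.

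Now let $A_{0}$ be the set of $u\in U$ that are $0$ on all of $S$, and let $A_{1}$ be the set of $u$ that are $1$ on all of $S$. Then $g=g_{0}$ outside $A_{1}$, and $g=g_{1}$ outside $A_{0}$. Define $\beta(\sigma)\in\{0,1\}$ by the condition that the earliest element of $A_{0}\cup A_{1}$ in $\sigma$ belongs to $A_{\beta(\sigma)}$. Then $\front(\sigma)\notin A_{1-\beta(\sigma)}$, and hence
\[
g(\front(\sigma))=g_{\beta(\sigma)}(\front(\sigma))=\sum_{j\in S}\lambda_{j}^{\beta(\sigma)}(\view_{j}(\sigma)).
\]
Finally, $\beta(\sigma)=0$ if and only if some element of $A_{0}$ precedes every element of $A_{1}$. For each $j\in S$, every element of $A_{0}$ differs from every element of $A_{1}$ in coordinate $j$, so $\beta(\sigma)$ is a function of $\view_{j}(\sigma)$. Therefore the $j^{th}$ summand above depends only on $\view_{j}(\sigma)$, and $g$ is $S$-additive.
\end{proof}

\begin{proof}
[Proof of Lemma \ref{reflect}]Each of $T_{u}$ and $T_{j,u}$ has the form $I-2J$ with $J^{2}=J$, and so squares to $I$. The relation $\pi_{j}T_{u}=T_{j,u}\pi_{j}$, as well as part (ii), follows from Lemma \ref{views}.

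For (iii) it suffices to check basis vectors. We have $\tau(T_{u}[\sigma])=1-2=-1$. Since $\front(u\sigma)=u$, we also have
\[
\varphi(T_{u}[\sigma])=\varphi[\sigma]-2(-1)^{|u|}=\varphi[\sigma]-2(-1)^{|u|}\tau[\sigma].
\]

For (iv), apply Lemma \ref{tournament} to $g(u)=(-1)^{|u|}$, and set $\varphi_{j}[\nu]:=\lambda_{j}(\nu)$ modulo $M$. Then $\varphi$ and $\sum_{j}\varphi_{j}\circ\pi_{j}$ agree on every basis vector.
\end{proof}

\begin{proof}
[Proof of Lemma \ref{measure}]Fix $j$ and $a$. Consider the pairs $(t,u)\in\X\times U$ with $u_{j}=t_{j}\cdot a$. For each such pair, let $S_{t,u}$ be the permutation matrix that applies $T_{j,u}$ to copy $t$ of the basis label and leaves the other copies unchanged. These matrices are Hermitian and square to the identity. They also commute: for different $t$ they act on different copies, and for the same $t$ we can use Lemma \ref{reflect}(ii).

Define $e_{t,u}\in\mathcal{P}_{j}$ by
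\[
e_{t,u}(x):=\prod_{i\neq j}(1+u_{i}+t_{i}\cdot x_{i}).
\]
If $x_{j}=a$, then $e_{t,u}(x)=1$ precisely when $u=u(t,x)$. Hence
\[
\widehat{T}_{j}(x)=\prod_{t,u}S_{t,u}^{\,e_{t,u}(x)}.
\]
On a joint eigenspace where each $S_{t,u}$ has eigenvalue $(-1)^{b_{t,u}}$, the operator $\widehat{T}_{j}(x)$ therefore has eigenvalue $(-1)^{P(x)}$, where
\[
P:=\sum_{t,u}b_{t,u}e_{t,u}\in\mathcal{P}_{j}.
\]
Let $\Pi_{j,a,P}$ be the projector onto the sum of the joint eigenspaces that give rise to $P$.
\end{proof}

\begin{proof}
[Proof of Lemma \ref{mask}]Fix $x$, and write $y$ for the argument of our polynomials. The multi-affine functions have a basis consisting of the products that use at most one coordinate of $y_{i}+x_{i}$ from each block $i$. For each basis element, its coefficients in $R_{1},\ldots,R_{k}$ are uniform subject to summing to $0$, independently of the other basis elements.

Passing from $R_{j}$ to $Q_{j}$ deletes exactly those basis elements that involve block $j$. A nonconstant basis element is thus deleted for at least one $j$, and its surviving coefficients are independent and uniform. The constant terms are the values $Q_{j}(x)$, and these are uniform subject to summing to $0$.
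\end{proof}

\begin{proof}
[Proof of Corollary \ref{nolearn}]Choose $f$ uniformly at random. By Theorem \ref{main}, $p_{f}$ is always quantum. The distribution $p_{f}(\cdot\,|\,x)$ is determined by $x$ and $f(x)$. So conditioned on everything that the learner has seen, the values of $f$ at the settings it has not examined are uniform. A fresh uniform $x$ is unexamined with probability at least $1-m/N^{k}$. In that case, the learner's estimate of $p_{f}(E_{x})=f(x)$ is off by at least $\frac{1}{2}>\gamma$ with probability at least $\frac{1}{2}$. But a successful learner is off by more than $\gamma$ with overall probability at most $\varepsilon+\delta$. Hence $\varepsilon+\delta\geq\frac{1}{2}(1-m/N^{k})$.
\end{proof}

\begin{proof}
[Proof of Theorem \ref{upper}]We start with the upper bound. By merging the parties into two groups of size at most $\lceil k/2\rceil$, it suffices to treat $k=2$.

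Any two-party quantum box can be realized by a pure state $\psi$ and projective measurements $\{A_{x,a}\}_{a}$ and $\{B_{y,b}\}_{b}$. Let $\xi_{x,a}:=(A_{x,a}\otimes I)\psi$ and $\zeta_{y,b}:=(I\otimes B_{y,b})\psi$. Regard these as real vectors, using the real part of the inner product. Then $\langle\xi_{x,a},\zeta_{y,b}\rangle=p(a,b\,|\,x,y)$. For each $x$, the vectors $\xi_{x,a}$ are orthogonal and their squared norms sum to $1$, and likewise for each $y$.

Let $E$ be the test with setting $(x,y)$ and accepting set $W$. Put $J:=\sum_{(a,b)\in W}\xi_{x,a}\zeta_{y,b}^{T}$. Then $\operatorname{Tr}J=p(E)$, and by orthogonality
\[
\Vert J\Vert_{F}^{2}=\sum_{(a,b)\in W}\Vert\xi_{x,a}\Vert^{2}\Vert\zeta_{y,b}\Vert^{2}\leq1.
\]
So if $G$ is a standard Gaussian vector, then
\[
G^{T}JG=\sum_{(a,b)\in W}\langle G,\xi_{x,a}\rangle\langle G,\zeta_{y,b}\rangle
\]
has mean $p(E)$ and variance at most $2\Vert J\Vert_{F}^{2}\leq2$. Let $Y_{E}$ be the average of this quantity over $r:=\lceil16/\gamma^{2}\rceil$ independent Gaussians, the same ones being used for all tests. By Chebyshev's inequality, $|Y_{E}-p(E)|<\gamma$ with probability at least $\frac{7}{8}$. Observe that $Y_{E}$ is a polynomial of degree at most $2$, depending only on $E$, in the $L:=2NKr$ inner products between the Gaussians and our vectors.

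Now suppose that $E_{1},\ldots,E_{m}$ are $\gamma$-shattered with thresholds $\alpha_{i}$, and that $m\geq L$. For each of the $2^{m}$ sign patterns, take a box that realizes it. By averaging, some choice of the Gaussians gives $Y_{E_{i}}-\alpha_{i}$ the prescribed sign for all but $m/8$ values of $i$. A given sign vector is this close to at most $2^{H(1/8)m}$ patterns. So by Theorem \ref{warrenthm},
\[
2^{m}\leq\left(\frac{16em}{L}\right)^{L}2^{H(1/8)m}.
\]
Since $H(1/8)<1$, this forces $m=O(L)=O(NK/\gamma^{2})$.

For the lower bound, let $N'=2^{n'}$ be the largest power of $2$ with $2N'\leq K$. Then $K/4<N'\leq N$. Divide each party's settings into $\lfloor N/N'\rfloor$ blocks of size $N'$, treating any leftover settings arbitrarily. For each block, give the parties a separate copy of a box from Theorem \ref{main} with $k=2$. Such a box has $2^{n'+1}\leq K$ outcomes. The tests in which both settings lie in the same block are then $\frac{1}{2}$-shattered, and their number is $\lfloor N/N'\rfloor(N')^{2}\geq NN'/2\geq NK/8$.
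\end{proof}

\begin{proof}
[Proof of Theorem \ref{small}]Let $h:=k-1$, take the vectors of Theorem \ref{mv}, and number the parties $0,\ldots,h$. They share
\[
\frac{1}{\sqrt{2^{k}}}\sum_{b\in\F_{2},~z\in\F_{2}^{h}}\ket{b,z}^{\otimes k}.
\]
Given $f:\{1,\ldots,m\}\rightarrow\{0,1\}$, define functions with values in $\Z_{3}$ by
\[
\phi_{0}(b,z):=\sum_{\ell}f(\ell)(-1)^{b+u_{\ell}\cdot z},\qquad\phi_{j}(b,z):=-\sum_{\ell}f(\ell)\,u_{\ell,j}(-1)^{b+u_{\ell}\cdot z}\quad(1\leq j\leq h).
\]
Here $u_{\ell}$ is reduced modulo $2$ in the exponents and modulo $3$ in the coefficients. On setting $x_{j}\in\Z_{3}$, party $j$ applies the phase $e^{2\pi\mathrm{i}x_{j}\phi_{j}(b,z)/3}$ and measures her $k$ qubits in the Hadamard basis, with outcome $a_{j}\in\F_{2}^{k}$.

The test $E_{i}$ uses $x_{0}=1$ and $x_{j}=v_{i,j}\bmod3$. Writing $\Delta:=(1,v_{i}\bmod2)$, it accepts if $\sum_{j}a_{j}\cdot\Delta=0$. At this setting, the branch $(b,z)$ receives the phase $e^{2\pi\mathrm{i}\Phi(b,z)/3}$, where
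\[
\Phi(b,z)=\sum_{\ell}f(\ell)\,(1-u_{\ell}\cdot v_{i})\,(-1)^{b+u_{\ell}\cdot z}.
\]
The sign $(-1)^{\sum_{j}a_{j}\cdot\Delta}$ is the result of measuring the operator that shifts every party's label by $\Delta$. So its expectation is the average of
\[
e^{2\pi\mathrm{i}\left(\Phi((b,z)+\Delta)-\Phi(b,z)\right)/3}
\]
over all $(b,z)$.

The shift multiplies the $\ell^{th}$ term of $\Phi$ by $(-1)^{1+u_{\ell}\cdot v_{i}}$. If $u_{\ell}\cdot v_{i}\in\{1,4\}$, that term is zero modulo $3$. If $u_{\ell}\cdot v_{i}=3$, the term is unchanged. This leaves only $\ell=i$, so the difference is $\pm2f(i)$, with each sign occurring half the time. The expectation is therefore $1$ if $f(i)=0$, and $-\frac{1}{2}$ if $f(i)=1$. Hence $E_{i}$ accepts with probability $1$ or $\frac{1}{4}$ respectively, and the $m$ tests are $\frac{3}{8}$-shattered with thresholds $\frac{5}{8}$.
\end{proof}

\begin{proof}
[Proof of Theorem \ref{comm}]The protocol was given in Section \ref{COMM}. For the lower bound, consider a protocol without entanglement whose messages total $C$ qubits. There are $2^{N^{k}}N^{k}$ inputs $(f,x)$. So by Newman's argument \cite{newman} (a Chernoff bound and a union bound), we can choose $O(N^{k})$ values of the public coins such that using a uniformly random one of them gives error at most $\frac{2}{5}$ on every input.

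Encode $f$ as follows. Choose one of these coin values at random, and write down its index in $nk+O(1)$ bits. Then, for each player $j$ and each of her $N$ possible inputs, append a copy of the message that she would send. Given the coins, the players' messages are in a product state. So someone who knows $x$ can select $k$ of the registers, simulate the referee, and recover $f(x)$ with error at most $\frac{2}{5}$. By Theorem \ref{rac},
\[
NC+nk+O(1)\geq(1-H(2/5))N^{k},
\]
and hence $C=\Omega(N^{k-1})$.
\end{proof}

\begin{proof}
[Proof of Theorem \ref{crypto}]For part (i), let the database be $D:\F_{2}^{n}\rightarrow\F_{2}$, and suppose that the user wants $D(y)$. He chooses $x_{1},\ldots,x_{k}\in\F_{2}^{n}$ uniformly subject to $\sum_{j}x_{j}=y$, and sends $x_{j}$ to server $j$. The servers implement $p_{f}$ for $f(x):=D(x_{1}+\cdots+x_{k})$, and return their outcomes. The user computes $\sum_{j}P_{j}(x)=D(y)$. Any $k-1$ of the queries are uniform and independent of $y$. The remaining server sends nothing to the coalition, so its actions do not affect the coalition's reduced state. Thus the coalition's view is independent of $y$, whatever its members do.

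For part (ii), the parties share a uniformly random $r\in\X$ and set $f_{r}(y):=f(y+r)$. They implement $p_{f_{r}}$ with settings $y_{j}:=x_{j}+r_{j}$. This is possible because only the local phases in Theorem \ref{main} depend on the function. Party $j$ sends $(y_{j},P_{j})$, and the referee outputs $\sum_{j}P_{j}(y)=f_{r}(y)=f(x)$. The string $y$ is uniform, and conditioned on $y$, the polynomials are uniform subject to $\sum_{j}P_{j}(y)=f(x)$. So the distribution of the messages depends on $f$ and $x$ only through the bit $f(x)$.

In both protocols the total communication is $k(n+c)$ bits.
\end{proof}

\end{document}
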